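# Optimal Retention of Distribution Divergence by Low-Dimensional Encoders of Non-Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the chi-squared divergence survives when a compact sample space of dimension $n$ is observed through $m$ fixed continuous maps into $\mathbb R^d$, with $d$ too small to guarantee an embedding. For $2\le d\le 2n$, the largest fraction that the average latent divergence can be guaranteed to retain, over all such spaces and all pairs of distributions, is exactly
$$\Big(1-\frac1m\Big\lfloor \frac{n}{\lfloor d/2\rfloor}\Big\rfloor\Big)_+ .$$
The same value holds for every $f$-divergence that is not comparable to total variation. Total variation behaves differently: for $d=3$ it needs $\lfloor 2n/3\rfloor+1$ encoders, while the chi-squared divergence needs $n+1$. The main step is a van Kampen–Flores theorem for several maps, derived from a covering theorem for products of simplicial complexes. We also show that every compact manifold of dimension $n>d$ comes within two encoders of the worst case, and attains it when $d=2$.

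## 1 Introduction

Wang, Tay and Chen [1] estimate the total variation (TV) distance and the $\chi^2$-divergence on a compact space $\Omega$ with composition kernels $k(g(\cdot),g(\cdot))$. Here $k$ is a universal kernel on $\mathbb R^d$, and $g:\Omega\to\mathbb R^d$ is a continuous map, which we call an *encoder*. They assume that $\Omega$ embeds in $\mathbb R^d$, and they propose sharing one encoder between the two divergences.

**Motivation.** If $\Omega$ does not embed in $\mathbb R^d$, every encoder confuses some pair of distributions. A natural remedy is to fix several encoders and average the divergences they report. How many are needed, and what fraction of the true divergence can they guarantee? Do encoders that work for the TV distance also work for the $\chi^2$-divergence? For a single encoder the last answer is yes, since both requirements amount to injectivity. For several encoders we show that even the required numbers differ.

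**Our approach.** Call $x$ a *collision point* of an encoder if another point has the same image. We show that the guaranteed fraction of the $\chi^2$-divergence is determined by the largest number of encoders that have a common collision point. The point that collides with $x$ may vary with the encoder, so non-embeddability theorems applied to the concatenated map do not settle the problem. We instead cover a product of complexes by the sets on which the individual encoders have no distant collisions. One of these sets must contain a chain-level copy of its factor, and this copy forces a collision.

**Related works.** Averages of latent divergences are known as sliced divergences [2, 3]. Reverse data processing inequalities such as [4] choose the encoder after seeing the distributions, whereas our encoders serve all pairs at once.

For the TV distance, the required number of encoders is classical. It is the dual form of the superposition theorem of Kolmogorov and Ostrand [5, 6], whose sharpness was proved by Sternfeld [7].

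For collision points, the closest earlier work is Kolmogorov's construction of $n+1$ maps into a tree [5], developed by Sternfeld [8] for one-point fibers of maps into dendrites; see also [9]. Dendrites are planar, and the existence half of our main theorem amounts to grouping such maps. We include a direct proof but do not claim this idea as new. In the other direction, the van Kampen–Flores theorem shows that $m>2n/d$ is necessary on some polyhedra. This matches the construction for even $d$, but leaves the range from $2n/3$ to $n+1$ open for $d=3$. On a cube, non-embeddability gives only $m\ge n/d$.

Our lower bounds use the homological van Kampen–Flores theorem of Goaoc et al. [10] and the cone lemma of [11]. The covering theorem builds on the cup-product approach to Lebesgue's theorem [12, 13]. The manifold case uses a dimension estimate of Bourgin–Yang type (compare [14]) and a countability argument in the spirit of Moore's triod theorem [15].

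**Contributions.** We find the exact worst-case retention for arbitrary latent dimensions $d_1,\dots,d_m\le 2n$. It is positive if and only if $\sum_i\lfloor d_i/2\rfloor\ge n+1$, whereas the condition for TV is $\sum_i d_i\ge 2n+1$. For equal latent dimensions $2\le d<n$, we prove a nearly matching obstruction on every $n$-manifold. We also find the number of encoders needed to recover every density ratio as a median of latent density ratios.

Section 2 sets up the problem, and Section 3 reduces it to collisions. Section 4 contains the main theorem, Section 5 treats manifolds, and Section 6 treats density ratios. The longer proofs are in the appendices.

**Notations.** Throughout, $\Omega$ is a compact metric space with at least two points, and $\dim$ is covering dimension. The symbols $\mathbb P\ll\mathbb Q$ denote Borel probability measures, and $g_*\mathbb P$ is a pushforward. We write $t_+=\max(t,0)$. All chains and cochains have coefficients in $\mathbb Z_2$.

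## 2 Preliminaries

In this section, we fix the divergences and identify what a composition kernel measures when its encoder is not injective.

### 2.1 Review of $f$-Divergences

Let $f:[0,\infty)\to\mathbb R$ be continuous, convex and not affine, with $f(1)=0$. Set
$$D_f(\mathbb P\|\mathbb Q)=\int f(r)\,d\mathbb Q,\qquad r=\frac{d\mathbb P}{d\mathbb Q}.$$
The choices $|t-1|$ and $(t-1)^2$ give $\mathrm{TV}$ and $\chi^2$. Adding a multiple of $t-1$ to $f$ does not change $D_f$. We therefore assume that the one-sided derivatives of $f$ at $1$ sum to zero, so that $f\ge0$.

We say that $f$ is of **$\chi^2$ type** if it is differentiable at $1$ or if $f(t)/t\to\infty$ as $t\to\infty$. This includes the Kullback–Leibler, squared Hellinger and Jensen–Shannon divergences. For every other $f$, convexity gives $c|t-1|\le f(t)\le C|t-1|$ with $0<c\le C<\infty$, so $D_f$ is comparable to TV.

### 2.2 Composition Kernels

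As in [1], write $\mathrm W[\mathcal F,\mathbb P,\mathbb Q]=\sup_{u\in\mathcal F}(\mathbb E_{\mathbb P}u-\mathbb E_{\mathbb Q}u)$. Let $k$ be universal on $\mathbb R^d$. In the reproducing kernel Hilbert space (RKHS) of $k(g(\cdot),g(\cdot))$, let $\mathcal K^g_\infty$ and $\mathcal K^g_2$ be the unit balls for the uniform norm and the $L^2(\mathbb Q)$ norm.

This RKHS consists of the functions $h\circ g$ with $h$ in the RKHS of $k$. Such $h$ are uniformly dense in $C(g(\Omega))$, so duality gives
$$\mathrm W[\mathcal K^g_\infty,\mathbb P,\mathbb Q]=\mathrm{TV}(g_*\mathbb P,g_*\mathbb Q),\qquad \mathrm W^2[\mathcal K^g_2,\mathbb P,\mathbb Q]=\chi^2(g_*\mathbb P,g_*\mathbb Q).$$
Thus the two integral probability metrics of [1] are latent divergences.

**Definition 1.** The *retention* of a family $G=(g_1,\dots,g_m)$ of encoders $g_i:\Omega\to\mathbb R^{d_i}$ is
$$\rho_f(G)=\inf\ \frac{\frac1m\sum_{i=1}^m D_f(g_{i*}\mathbb P\|g_{i*}\mathbb Q)}{D_f(\mathbb P\|\mathbb Q)},$$
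where the infimum is over pairs with $0<D_f(\mathbb P\|\mathbb Q)<\infty$. For fixed $n,d_1,\dots,d_m$, the *optimal retention* is
$$\rho_f^*=\inf_{\dim\Omega\le n}\ \sup_G\ \rho_f(G).$$

The data processing inequality gives $\rho_f(G)\le1$. An encoder with $d_i\ge2n+1$ can be an embedding, by the Menger–Nöbeling theorem. We therefore assume $n\ge1$ and $1\le d_i\le 2n$.

## 3 Collisions and Divergence

In this section, we express the retention through an integer attached to the encoders.

**Definition 2.** For an encoder $g$ and $\epsilon>0$, let
$$B_\epsilon(g)=\{x: g(x)=g(y)\text{ for some }y\text{ with }\operatorname{dist}(x,y)\ge\epsilon\}.$$
These compact sets increase, as $\epsilon\downarrow 0$, to the set $B(g)$ of collision points. The *collision number* of $G$ is
$$\ell(G)=\max_{x\in\Omega}\#\{i:x\in B(g_i)\}.$$

**Theorem 1.** *For every $f$ and $G$, we have $\rho_f(G)\ge 1-\ell(G)/m$. Equality holds if $f$ is of $\chi^2$ type. If $\ell(G)=m$, then $\chi^2(\mathbb P,\mathbb Q)$ can be arbitrarily large while all $m$ latent $\chi^2$-divergences are arbitrarily small.*

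See Appendix A for the proof.

## 4 Optimal Retention

In this section, we minimize the collision number and compare the consequences for the two divergences.

### 4.1 Retention of the $\chi^2$-Divergence

**Theorem 2.** *Let*
$$L=\max\Big\{|I|: I\subseteq\{1,\dots,m\},\ \sum_{i\in I}\lfloor d_i/2\rfloor\le n\Big\}.$$

*(a) Every $\Omega$ with $\dim\Omega\le n$ admits encoders with $\ell(G)\le L$.*

*(b) There is a finite polyhedron of dimension at most $n$ on which all families of encoders satisfy $\ell(G)\ge L$.*

*Consequently, $\rho^*_f=1-L/m$ for every $f$ of $\chi^2$ type.*

Parts (a) and (b) are proved in Appendices B and D, and the last assertion follows from Theorem 1. When all $d_i=d\ge2$, we have $L=\min\{m,\lfloor n/\lfloor d/2\rfloor\rfloor\}$, which gives the formula in the abstract. In particular, raising the latent dimension from $2a$ to $2a+1\le 2n$ gains nothing.

Part (b) rests on the following covering theorem. Call a chain map *nontrivial* if it sends each vertex to a sum of an odd number of points.

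**Theorem 3.** *Let $K_1,\dots,K_L$ be nonempty finite simplicial complexes, and let $X=K_1\times\dots\times K_L$ have projections $\pi_i$. Suppose the open sets $U_1,\dots,U_L$ cover $X$. Then for some $i$ there is a nontrivial chain map $s$, from the simplicial chains of $K_i$ to the singular chains of $U_i$, such that $s(\sigma)$ is supported in $\pi_i^{-1}(\sigma)$ for every closed simplex $\sigma$.*

See Appendix C for the proof. When every $K_i$ is an edge, this is the Hex theorem: some $U_i$ connects the $i$-th pair of opposite faces of the cube.

### 4.2 Retention of the TV Distance

**Proposition 1.** *We have $\rho^*_{\mathrm{TV}}>0$ if and only if $\sum_i d_i\ge 2n+1$. If all $d_i=d$ and $d$ is even, then $\rho^*_{\mathrm{TV}}=(1-\lfloor 2n/d\rfloor/m)_+$.*

The first assertion is classical, and Appendix A derives both. Table 1 compares the two divergences.

*Table 1: Least number of encoders into $\mathbb R^d$ with positive optimal retention, for $d\le 2n$.*

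| $d$ | TV | $\chi^2$ type |
|---|---|---|
| 1 | $2n+1$ | no finite number |
| 2 | $n+1$ | $n+1$ |
| 3 | $\lfloor 2n/3\rfloor+1$ | $n+1$ |
| 4 | $\lfloor n/2\rfloor+1$ | $\lfloor n/2\rfloor+1$ |
| 5 | $\lfloor 2n/5\rfloor+1$ | $\lfloor n/2\rfloor+1$ |

## 5 Retention on Manifolds

The polyhedron in Theorem 2(b) is highly branched. In this section, we show that a cube already presents almost the same obstruction.

**Theorem 4.** *Let $2\le d<n$ and $a=\lfloor d/2\rfloor$, and put*
$$L'=\begin{cases}\lfloor (n+1)/a\rfloor-1,& d\text{ even},\\ \lfloor (n-1)/a\rfloor-1,& d\text{ odd}.\end{cases}$$
*If $\Omega$ contains a copy of $[0,1]^n$, then any $L'$ encoders into $\mathbb R^d$ have a common collision point. Hence, on every compact $n$-manifold and for every $f$ of $\chi^2$ type,*
$$\Big(1-\frac{\lfloor n/a\rfloor}{m}\Big)_+\le\ \sup_G\rho_f(G)\ \le\Big(1-\frac{L'}{m}\Big)_+ .$$

See Appendix E for the proof. The integers $\lfloor n/a\rfloor$ and $L'$ differ by at most one for even $d$, and by at most two for odd $d$. They coincide when $d$ is even and $d/2$ divides $n+1$. For example:

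- Every compact manifold of dimension $n\ge3$ has optimal planar retention exactly $(1-n/m)_+$.
- On every compact manifold of dimension $n\ge7$, some family of $\lfloor 2n/3\rfloor+1$ encoders into $\mathbb R^3$ has positive TV retention. No family of that size has positive $\chi^2$ retention.

## 6 Recovery of the Density Ratio

In this section, we remove the multiplicative loss by replacing the average with a median. Write $r_i=d(g_{i*}\mathbb P)/d(g_{i*}\mathbb Q)$.

**Proposition 2.** *Let $m$ be odd. The identity*
$$r=\operatorname{median}(r_1\circ g_1,\dots,r_m\circ g_m)\qquad\mathbb Q\text{-a.e.}$$
*holds for all $\mathbb P\ll\mathbb Q$ if and only if $\ell(G)<m/2$. In that case, for any measurable estimates $\hat r_i$ and any $s\ge1$,*
$$\big\|\operatorname{median}_i(\hat r_i\circ g_i)-r\big\|^s_{L^s(\mathbb Q)}\le\sum_i\|\hat r_i-r_i\|^s_{L^s(g_{i*}\mathbb Q)} .$$

See Appendix A for the proof. By Theorem 2, for $2\le d\le 2n$ the least odd number of encoders into $\mathbb R^d$ that achieves this on all $n$-dimensional spaces is $2\lfloor n/\lfloor d/2\rfloor\rfloor+1$. The cases $s=1,2$ bound the resulting errors in $\mathrm{TV}=\|r-1\|_{L^1(\mathbb Q)}$ and $\sqrt{\chi^2}=\|r-1\|_{L^2(\mathbb Q)}$.

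## 7 Conclusion

We have determined the optimal retention of every divergence of $\chi^2$ type. In the worst case, nothing improves on grouping planar encoders, and on manifolds at most two encoders can be saved.

We have not determined the exact TV constant for general odd $d$, or the exact value on each manifold outside the cases in Section 5. Our results concern population divergences and merely continuous encoders, and they do not assert rates of estimation.

## Appendix A: Proofs of Theorem 1 and Propositions 1 and 2

### A.1 Proof of Theorem 1

Let $A_i=\Omega\setminus B(g_i)$, and let $E\subseteq A_i$ be Borel. Then $g_i(E)$ is Borel by the Lusin–Souslin theorem, and $g_i^{-1}(g_i(E))=E$. Hence $\int_E r_i\circ g_i\,d\mathbb Q=\mathbb P(E)$, and so
$$r_i\circ g_i=r\qquad\mathbb Q\text{-a.e. on }A_i.\tag{1}$$
Every point lies in at least $m-\ell(G)$ of the sets $A_i$. Since $f\ge0$,
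$$\sum_iD_f(g_{i*}\mathbb P\|g_{i*}\mathbb Q)\ge\sum_i\int_{A_i}f(r)\,d\mathbb Q\ge(m-\ell(G))\,D_f(\mathbb P\|\mathbb Q).$$

For the converse, we may assume $\ell(G)\ge1$. Choose a point $x$, a set $I$ of $\ell(G)$ indices, and points $y_i\ne x$ with $g_i(y_i)=g_i(x)$ for $i\in I$. Put
$$\nu=\frac1{|I|}\sum_{i\in I}\delta_{y_i},\qquad \mathbb P=p\delta_x+(1-p)\nu,\qquad \mathbb Q=q\delta_x+(1-q)\nu,$$
with $0\le p\le1$ and $0<q\le\frac12$. For $i\in I$, the point $g_i(x)$ is an atom of $g_{i*}\nu$, so every atom of $g_{i*}\mathbb Q$ has mass at least $1/(2m)$. Therefore
$$|r_i-1|\le 2m|p-q|\quad(i\in I),\qquad q f(p/q)\le D_f(\mathbb P\|\mathbb Q)<\infty.\tag{2}$$

Suppose $f$ is differentiable at $1$, so that $f'(1)=0$. Fix $t$ with $f(t)>0$, set $p=tq$, and let $q\to0$. The latent divergences indexed by $I$ are $o(q)$, while $D_f(\mathbb P\|\mathbb Q)\ge qf(t)$.

Suppose instead that $f(t)/t\to\infty$. Fix $p>0$ and let $q\to0$. Then $D_f(\mathbb P\|\mathbb Q)\to\infty$, while the latent divergences indexed by $I$ stay bounded.

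In both cases, each remaining latent divergence is at most $D_f(\mathbb P\|\mathbb Q)$. This gives $\rho_f(G)\le1-\ell(G)/m$. For $\chi^2$, the bound in the second case is $4m^2p^2$ once $q\le p$. Taking $p$ small proves the last assertion. ∎

### A.2 Proof of Proposition 1

Ostrand's theorem [6] states that if $\dim\Omega\le n$, there are $h_1,\dots,h_{2n+1}\in C(\Omega)$ such that every $u\in C(\Omega)$ equals $\sum_ju_j\circ h_j$ with continuous $u_j$. By the open mapping theorem, we may require $\|u_j\|_\infty\le C\|u\|_\infty$. Hence
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le C\sum_j\mathrm{TV}(h_{j*}\mathbb P,h_{j*}\mathbb Q).$$
Every such $\Omega$ embeds in the universal $n$-dimensional Menger compactum, so $C$ can be chosen to depend only on $n$. If $\sum_i d_i\ge2n+1$, use the $h_j$ as coordinates of the $g_i$. Data processing then gives $\rho^*_{\mathrm{TV}}>0$.

Conversely, let $\Omega$ be the $n$-skeleton of the $(2n+2)$-simplex, which does not embed in $\mathbb R^{2n}$ by the van Kampen–Flores theorem. If $\sum_{i\in I}d_i\le2n$, there are $x\ne y$ with $g_i(x)=g_i(y)$ for all $i\in I$. The pair $\mathbb P=\delta_x$, $\mathbb Q=(\delta_x+\delta_y)/2$ gives $\rho_{\mathrm{TV}}(G)\le1-|I|/m$. This completes the first assertion. For even $d$, Theorems 1 and 2(a) give the matching lower bound. ∎

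### A.3 Proof of Proposition 2

If $\ell(G)<m/2$, then by (1) a majority of the values $r_i(g_i(x))$ equal $r(x)$ for almost every $x$. The error bound holds because the median is $1$-Lipschitz for the maximum norm.

If $\ell(G)>m/2$, take $p=0$ and $q<1/(2m)$ in (2). At the atom $x$ we have $r(x)=0$, but a majority of the latent ratios are positive. ∎

## Appendix B: Proof of Theorem 2(a)

Let $N=\sum_i\lfloor d_i/2\rfloor$. It suffices to find $h_1,\dots,h_N:\Omega\to\mathbb R^2$ such that no $n+1$ of them have a common collision point. Indeed, form $g_i$ from a block of $\lfloor d_i/2\rfloor$ of these maps, adding a zero coordinate if $d_i$ is odd. A collision point of $g_i$ is a collision point of every map in its block, so $\ell(G)\le L$.

Let $\mathcal M\subseteq C(\Omega,\mathbb R^2)$ consist of the maps $h$ with the following property. For every $\eta>0$, there is a finite open cover $\mathcal V$ of $\Omega$, with each point in at most two members, such that $\operatorname{diam}h(V)<\eta$ for all $V\in\mathcal V$. The set $\mathcal M$ is closed, hence complete. It contains every map whose image lies in a finite union of segments.

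**Lemma 1.** *Let $h\in\mathcal M$ and $\epsilon,\eta>0$. There is $\delta>0$ with the following property. If a closed set $F$ is covered by finitely many pairwise disjoint open sets $W_j$ of diameter less than $\delta$, then some $h'\in\mathcal M$ satisfies $\|h-h'\|_\infty\le2\eta$ and $F\cap B_\epsilon(h')=\emptyset$.*

*Proof.* Take $\mathcal V$ as above, with nonempty members and a subordinate partition of unity $(\phi_V)$. Let $\delta\le\epsilon$ be a Lebesgue number of $\mathcal V$, and choose $V_j\in\mathcal V$ containing $W_j$. Choose points $p_V$ within $\eta$ of $h(V)$ and $q_j$ within $\eta$ of $h(V_j)$, all distinct and with no three collinear.

Let $\theta:\Omega\to[0,2]$ be continuous, equal to $2$ on $F$, and supported in $\bigcup_jW_j$. Set $h'=\sum_V\phi_Vp_V$ outside $\bigcup_jW_j$. On $W_j$, set
$$h'=\begin{cases}(1-\theta)\sum_V\phi_Vp_V+\theta\,p_{V_j},&\theta\le1,\\ (2-\theta)\,p_{V_j}+(\theta-1)\,q_j,&\theta\ge1.\end{cases}$$
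This map is continuous. Each value $h'(y)$ is a convex combination of at most two chosen points, both within $2\eta$ of $h(y)$. Thus $h'\in\mathcal M$ and $\|h-h'\|_\infty\le2\eta$.

We have $h'=q_j$ on $F\cap W_j$. Since no three chosen points are collinear, $h'(y)=q_j$ forces $y\in W_j$. Hence $F\cap B_\epsilon(h')=\emptyset$. ∎

For a set $S$ of $n+1$ indices and $\epsilon>0$, let $\mathcal O_{S,\epsilon}\subseteq\mathcal M^N$ be the set of tuples with $\bigcap_{j\in S}B_\epsilon(h_j)=\emptyset$. Its complement is closed, by compactness of $\Omega$.

Since $\dim\Omega\le n$, there are arbitrarily fine finite open covers of $\Omega$ that split into $n+1$ families of pairwise disjoint sets [6]. Shrink the unions of these families to a closed cover $(F_j)_{j\in S}$, and apply Lemma 1 to each pair $(h_j,F_j)$. This shows that $\mathcal O_{S,\epsilon}$ is dense.

By Baire's theorem, some tuple lies in $\mathcal O_{S,1/k}$ for all $S$ and all positive integers $k$. This tuple has the required property. ∎

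## Appendix C: Proof of Theorem 3

Choose a triangulation of $X$ that subdivides every cell $\sigma_1\times\dots\times\sigma_L$ and is so fine that each simplex lies in some $U_i$. Order its vertices. This defines cup products and identifies simplicial chains with singular chains.

Let $A_i$ be the subcomplex of simplices contained in $U_i$. For $\sigma\in K_i$, let $X^i_\sigma=\pi_i^{-1}(\sigma)$. Write $\sigma\prec\tau$ when $\sigma$ is a nonempty codimension-one face of $\tau$.

**Step 1: a cochain complex for each factor.** Define
$$T_i^p=\bigoplus_{\sigma\in K_i}C^{\dim\sigma+p}(X^i_\sigma),\qquad (Du)_\sigma=\delta u_\sigma+\sum_{\tau\succ\sigma}u_\tau|_{X^i_\sigma},$$
where cochain groups of negative degree are zero. Exactly two faces lie between a simplex and any of its codimension-two faces, so $D^2=0$.

**Step 2: a certificate for each failure.** Suppose the conclusion fails for every $i$. Then the following linear system, in unknowns $s_\sigma\in C_{\dim\sigma}(A_i\cap X^i_\sigma)$, has no solution:
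$$\varepsilon(s_v)=1\quad(v\text{ a vertex}),\qquad \partial s_\tau+\sum_{\sigma\prec\tau}s_\sigma=0\quad(\dim\tau\ge1).$$
Here $\varepsilon$ is the sum of coefficients. By linear algebra, there are scalars $c^i_v$ with $\sum_vc^i_v=1$, and cochains $b^i_\tau\in C^{\dim\tau-1}(A_i\cap X^i_\tau)$, such that
$$\sum_vc^i_v\,\varepsilon(s_v)+\sum_{\dim\tau\ge1}\Big\langle b^i_\tau,\ \partial s_\tau+\sum_{\sigma\prec\tau}s_\sigma\Big\rangle=0\qquad\text{for all }(s_\sigma).\tag{3}$$

Extend the $b^i_\tau$ by zero to obtain $b^i\in T_i^{-1}$. Let $c^i\in T^0_i$ have the constant cochain $c^i_v$ as its component at each vertex $v$, and zero components elsewhere. Then $Dc^i=0$, so $z^i=c^i+Db^i$ also satisfies $Dz^i=0$. Equation (3) says exactly that each $z^i_\sigma$ vanishes on $A_i\cap X^i_\sigma$.

**Step 3: multiplying the certificates.** For $u^i\in T_i^{p_i}$ with $\sum_ip_i=0$, define
$$J(u^1,\dots,u^L)=\sum_{\sigma_1,\dots,\sigma_L}\big\langle u^1_{\sigma_1}\smile\dots\smile u^L_{\sigma_L},\ [\sigma_1\times\dots\times\sigma_L]\big\rangle.$$
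The cochains are restricted to the cell, and the square brackets denote the sum of its top-dimensional simplices. If $\sum_ip_i=-1$, we claim that
$$\sum_{i=1}^LJ(u^1,\dots,Du^i,\dots,u^L)=0.\tag{4}$$
By the Leibniz rule, the terms containing $\delta$ add up to
$$\sum_{\sigma_1,\dots,\sigma_L}\big\langle u^1_{\sigma_1}\smile\dots\smile u^L_{\sigma_L},\ \partial[\sigma_1\times\dots\times\sigma_L]\big\rangle.$$
The boundary of a cell is the sum of the cells obtained by replacing one factor with a codimension-one face. Expanding it produces exactly the remaining terms of (4). Every term thus occurs twice, which proves the claim.

By (4), adding a $D$-boundary to one argument does not change $J$ when the other arguments are $D$-closed. Replacing the $z^i$ by the $c^i$ one at a time gives
$$J(z^1,\dots,z^L)=J(c^1,\dots,c^L)=\prod_i\sum_vc^i_v=1.$$
However, each simplex of $X$ lies in some $A_i$, and the corresponding factor $z^i_{\sigma_i}$ vanishes on all its faces. Hence $J(z^1,\dots,z^L)=0$, a contradiction. ∎

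## Appendix D: Proof of Theorem 2(b)

We use the following known result. It combines [10, Propositions 9 and 12] with [11, Lemma 8], which shows that coning raises the degree of a nonzero mod 2 van Kampen obstruction by one.

**Homological van Kampen–Flores theorem.** *Let $a=\lfloor d/2\rfloor$, and let $K$ be the $a$-skeleton of the $(2a+2)$-simplex. Let $\hat K$ be $K$ if $d$ is even, and the cone over $K$ if $d$ is odd. For every nontrivial chain map $\gamma$ from $\hat K$ to the singular chains of $\mathbb R^d$, there are disjoint simplices $\sigma,\tau$ such that the supports of $\gamma(\sigma)$ and $\gamma(\tau)$ intersect.*

Put $a_i=\lfloor d_i/2\rfloor$, and renumber so that $a_1+\dots+a_L\le n$. For $i\le L$, let $\Delta_i$ be the simplex with vertices $0,1,\dots,2a_i+3$. Let $K_i$ be the $a_i$-skeleton of the face opposite $0$. Let $\hat K_i$ be $K_i$ if $d_i$ is even, and the cone $0*K_i$ if $d_i$ is odd. Define
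$$\Omega=\text{the }n\text{-skeleton of the polytope }\Delta_1\times\dots\times\Delta_L.$$
It contains $X=K_1\times\dots\times K_L$. Let $\epsilon>0$ be the least distance between disjoint faces of the polytope.

Suppose $g_1,\dots,g_L$ have no common collision point. Then the open sets $X\setminus B_\epsilon(g_i)$ cover $X$. Theorem 3 gives an index $i$ and a nontrivial chain map $s$ on $K_i$ with
$$\operatorname{supp}s(\sigma)\subseteq\Omega_\sigma\setminus B_\epsilon(g_i),\qquad \Omega_\sigma:=\{x\in\Omega:x_i\in\sigma\}.\tag{5}$$

If $d_i$ is odd, we extend $s$ to $\hat K_i$ with $\operatorname{supp}s(\tau)\subseteq\Omega_\tau$. Send the vertex $0$ to any point of $\Omega_{\{0\}}$, and proceed by induction on dimension. For a new simplex $\tau$, the chain $s(\partial\tau)$ is a reduced cycle in $\Omega_\tau$ of dimension at most $a_i$. We have $a_i\le n-1$, because $d_i\le2n$ is odd. The space $\Omega_\tau$ is the $n$-skeleton of a convex polytope, so its reduced homology vanishes below degree $n$. We may therefore take $s(\tau)$ to be a filling of this cycle in $\Omega_\tau$.

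Apply the quoted theorem to the composition of $s$ with $g_i$. It gives disjoint $\sigma,\tau\in\hat K_i$ and points $x\in\operatorname{supp}s(\sigma)$, $y\in\operatorname{supp}s(\tau)$ with $g_i(x)=g_i(y)$. These points lie in disjoint faces of the polytope, so both belong to $B_\epsilon(g_i)$. But at least one of $\sigma,\tau$ omits the vertex $0$ and hence lies in $K_i$. This contradicts (5). ∎

## Appendix E: Proof of Theorem 4

We use Čech cohomology. For a compact metric space $Y$, let $\dim_2Y$ be the largest $k$ such that $H^k_c(U;\mathbb Z_2)\ne0$ for some open $U\subseteq Y$. We need the following facts [16, Sections 1 and 3]:

- $\dim_2Y\le\dim Y$, with equality for polyhedra.
- $\dim_2$ is monotone under closed inclusions and additive under products.
- If $Y$ is a countable union of compact sets, then $\dim_2Y$ is the supremum of their dimensions.

### E.1 Dimension of the Collision Set

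**Lemma 2.** *Let $Y$ be compact metric with $1\le d<k=\dim_2Y<\infty$, and let $g:Y\to\mathbb R^d$ be continuous. Then $\dim_2B_\epsilon(g)\ge k-\lfloor d/2\rfloor$ for some $\epsilon>0$.*

*Proof.* Choose an open $U\subseteq Y$ and $0\ne\alpha\in H_c^k(U)$, and fix $N>2k+1$. For a space $T$ with an involution, write $T_h=(T\times S^N)/\mathbb Z_2$. Let $w$ denote the generator of $H^1(\mathbb{RP}^N)$ and its pullbacks. Products $Z\times Z$ carry the involution that exchanges the factors.

We use Steenrod's computation of the equivariant cohomology of a square [17]. For a finite polyhedron $Z$ and $j<N$, every class in the image of the diagonal restriction $H^j((Z\times Z)_h)\to H^j(Z\times\mathbb{RP}^N)$ has the form
$$\sum_{2q\le j}\ \sum_{i=0}^q(\mathrm{Sq}^i\gamma_q)\,w^{j-q-i},\qquad\gamma_q\in H^q(Z).\tag{6}$$
By continuity of Čech cohomology, the same holds for every compact metric $Z$.

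Take $Z$ to be the one-point compactification of $U$, and take $j=2k-1$. If (6) is nonzero, let $q\le k-1$ be the least index with $\gamma_q\ne0$. Then (6) has the nonzero Künneth component $\gamma_qw^{j-q}$, so it differs from $\alpha w^{k-1}$. By extension by zero, $\alpha w^{k-1}$ is not the restriction of a class in $H^{2k-1}_c((U\times U)_h)$ either.

Let $T$ be $U\times U$ with its diagonal removed. The connecting map
$$\delta:H^*_c(U\times\mathbb{RP}^N)\to H^{*+1}_c(T_h)$$
commutes with multiplication by $w$, and exactness gives $\delta(\alpha w^{k-1})\ne0$. Thus
$$\beta=\delta(\alpha w^{k-1-d})\in H_c^{2k-d}(T_h)\qquad\text{satisfies}\qquad w^d\beta\ne0.$$

Let $R=\{(x,y)\in T:g(x)=g(y)\}$. The direction of $g(x)-g(y)$ defines an equivariant map $T\setminus R\to S^{d-1}$, so $w^d=0$ on $(T\setminus R)_h$. Therefore $\beta$ does not come from $H_c^{2k-d}((T\setminus R)_h)$, and exactness gives $H_c^{2k-d}(R_h)\ne0$. Since $R_h\to R/\mathbb Z_2$ is an $S^N$-bundle, we obtain $H_c^{2k-d}(R/\mathbb Z_2)\ne0$.

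The space $R/\mathbb Z_2$ is a countable union of compact sets homeomorphic to compact subsets of $R$. Each compact subset of $R$ lies in some $B_\epsilon(g)\times B_\epsilon(g)$. Apply the countable union property to the one-point compactification of $R/\mathbb Z_2$. It gives $2\dim_2B_\epsilon(g)\ge2k-d$ for some $\epsilon$. Since $\dim_2$ is an integer, the lemma follows. ∎

### E.2 Sets Without Collisions

We use standard facts about covering dimension from [18].

**Lemma 3.** *Let $2\le d<n$, let $g:[0,1]^n\to\mathbb R^d$ be continuous, and let $A=[0,1]^n\setminus B(g)$.*

*(a) Every compact $Y\subseteq A$ has $\dim Y\le d-1$.*

*(b) The set $A$ contains no uncountable family of pairwise disjoint compact sets of dimension at least $d-1$.*

*(c) If $d=2$ and $Y\subseteq[0,1]^n$ is compact with $\dim Y\ge2$, then $\dim(Y\cap B_\epsilon(g))\ge1$ for some $\epsilon>0$.*

*Proof.* (a) The map $g$ embeds $Y$ in $\mathbb R^d$, so $\dim Y\le d$. If equality holds, then $g(Y)$ contains an open ball $V$. The nonempty open set $g^{-1}(V)$ lies in $Y$, which forces $\dim Y=n>d$.

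(b) Suppose $(Y_t)$ is such a family. The sets $g(Y_t)$ are pairwise disjoint and have dimension $d-1$, by (a). By Alexandroff's theorem, a compact subset of $\mathbb R^d$ of dimension $d-1$ disconnects some open ball (see the proof of [16, Theorem 1.10]). The set is nowhere dense, so the two sides have a common boundary point in the ball. Any smaller ball containing that point is also disconnected, and we may take it to have rational center and radius.

Passing to an uncountable subfamily, we may assume that all the $g(Y_t)$ separate the same two rational points $p,q$ in the same open ball $V$. By unicoherence of $V$, some component $C_t$ of $g(Y_t)\cap V$ separates $p$ from $q$. Let $O_t$ and $O_t'$ be the components of $V\setminus C_t$ containing $p$ and $q$. Let $z_t$ be the first point of the segment $[p,q]$ in $C_t$.

If $z_s$ precedes $z_t$, then $z_s\in O_t$. If $z_s$ follows $z_t$, we claim that $z_s\in O_t'$. In this case $z_t\in O_s$, so $C_t\subseteq O_s$. Consider the last point of $[p,q]$ in $C_s\cup C_t$. It cannot lie in $C_t$, since that would give $q\in O_s$. It therefore lies in $C_s$ and is joined to $q$ outside $C_t$. Hence $C_s\subseteq O_t'$, as claimed.

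Since the points $z_s$ form an uncountable set, some $z_t$ is a limit of them from both sides. Let $x$ be its unique preimage, and let $M$ be a convex relatively open neighborhood of $x$ with $g(M)\subseteq V$. By compactness, the preimages of all $z_s$ close to $z_t$ lie in $M$. The set $M\setminus Y_t$ is connected, because $\dim Y_t\le n-2$. Its image avoids $C_t$ but meets both $O_t$ and $O_t'$, a contradiction.

(c) Suppose every set $S_j=Y\cap B_{1/j}(g)$ has dimension at most $0$. The functions $h\in C(Y)$ for which $h(S_j)$ is Lebesgue-null form a $G_\delta$ set. This set is dense, because $h|_{S_j}$ can be approximated by continuous finite-valued functions and the difference extended by Tietze's theorem.

Since $\dim Y\ge2$, there are disjoint closed sets $E,E'\subseteq Y$ such that every closed set separating them has dimension at least $1$. By Baire's theorem, choose $h$ with $h<0$ on $E$, $h>1$ on $E'$, and all $h(S_j)$ null. For almost every $t\in(0,1)$, the set $h^{-1}(t)$ lies in $A$ and has dimension at least $1$. This contradicts (b). ∎

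### E.3 Completion of the Proof

By restriction, we may assume $\Omega=[0,1]^n$. Let $g_1,\dots,g_{L'}$ be encoders into $\mathbb R^d$. The case $L'=1$ follows from Lemma 3(a), so assume $L'\ge2$.

**Odd $d=2a+1$.** Starting from $Y_0=\Omega$, we construct compact sets
$$Y_j\subseteq Y_{j-1}\cap B(g_j),\qquad \dim_2Y_j\ge n-ja,\qquad 1\le j\le L'-1.$$
Lemma 2 applies to $g_j|_{Y_{j-1}}$ at each step, since $n-(j-1)a\ge3a+1>d$. The last set has dimension at least $2a+1=d$. By Lemma 3(a), it meets $B(g_{L'})$.

**Even $d=2a$.** We first find uncountably many disjoint compact sets with $\dim_2\ge n-1$, on each of which the first coordinate of $g_1$ is constant. If that coordinate is constant on $\Omega$, take parallel hyperplane sections. Otherwise, take its level sets at values strictly between its minimum and maximum. These disconnect the open cube, so they have $\dim_2\ge n-1$ by Alexander duality.

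On each such set, $g_1$ takes values in a copy of $\mathbb R^{d-1}$. By Lemma 2, the set contains a compact subset of $B(g_1)$ with
$$\dim_2\ge(n-1)-(a-1)=n-a.$$
Within each subset, continue with $g_j$ for $2\le j\le L'-1$ as in the odd case. Before step $j$, the dimension is at least $n-(j-1)a\ge3a-1$. This exceeds $d$ unless $d=2$ and $j=L'-1$. For that final step, use Lemma 3(c) in place of Lemma 2.

We obtain uncountably many disjoint compact subsets of $B(g_1)\cap\dots\cap B(g_{L'-1})$, each of covering dimension at least $2a-1=d-1$. By Lemma 3(b), one of them meets $B(g_{L'})$.

In both cases the encoders have a common collision point. A family with fewer than $L'$ members can be padded with constant maps, so every family of $m$ encoders has $\ell(G)\ge\min(m,L')$. Theorems 1 and 2(a) now give the two bounds on the retention. ∎
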